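# WHEN ONE BACKWARD AND ONE FORWARD INTEGRATION SOLVE A CONTINUOUS LINEAR PROGRAM FOR EVERY OBJECTIVE

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Continuous linear programs go back to Bellman [1]. Duality theorems for them were proved by Tyndall [2], Levinson [3], Grinold [4] and, more recently, Wu [5], under sign or cone conditions on the data. These theorems assert that solutions exist. Exact algorithms are known for special classes, such as the one treated by Shindin and Weiss [6].

Larsen and Polak [7] proposed a direct construction which also allows a time delay. A multiplier is integrated backward, a candidate solution is integrated forward, and the candidate is optimal if it turns out to be feasible. Their constraint matrix $B$ must be square and nonsingular, with $B\ge0$ or $B^{-1}\ge0$. They guarantee feasibility in advance only when $B=I$, there is no delay, and the remaining constraint data are nonnegative.

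The same mechanism underlies the recent explicit solutions of positive control problems with linear cost, both in discrete time [8–10] and in continuous time [11, 12]. These works assume a structure which keeps the state in a cone, and deduce that the optimal value is linear. Pates and Rantzer [9] also characterize linearity of the one-step minimization. I know of no necessary and sufficient condition for the dynamic problem.

This paper supplies one. The horizon is finite. The matrix $B$ may be rectangular and of any signs, subject only to the boundedness condition (1) below. The memory is given by any bounded kernel. We extend the construction of [7] to this setting and prove the following.

1. For a given right-hand side, the construction succeeds for every objective if and only if explicit integral inequalities hold (Duality Theorem I).
2. On a connected open set of feasible right-hand sides, these inequalities hold if and only if, for every objective, optimal decisions can be made without knowing the future of the right-hand side (Duality Theorem II). The converse thus covers every method that needs no forecast.
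3. On such a set, the inequalities also determine exactly when the optimal value is linear for every objective (Duality Theorem III).
4. For convolution kernels, the extended sufficient condition holds on an open set of data which is dense among the *regular* problems defined below (Duality Theorem IV).

We also determine which matrices in Tyndall's class allow the construction to succeed for all objectives and all nonnegative right-hand sides. Two examples are given in the appendix.

Several ideas are borrowed. The backward and forward scheme is that of [7]. The chambers used below are standard in parametric linear programming [13, 14]. For $B=I$, Duality Theorem I has a finite-dimensional analogue in the criteria for a Grossberg–Karshon twisted cube to be untwisted [15] and for a divisor on a Bott tower to be nef [16]. Step 3 in the proof of Duality Theorem II derives a form of the nonanticipative feasibility that Rockafellar and Wets [17] use as a hypothesis.

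## STATEMENT OF THE PROBLEM

Let $B$ be a real $m\times n$ matrix such that

$$x\ge0,\quad Bx\le0\quad\Longrightarrow\quad x=0. \tag{1}$$

This is assumed throughout. It follows from either hypothesis on $B$ in [7]. Let $k(t,s)$ be a bounded Borel $m\times n$ matrix function on $[0,T]^2$, equal to zero for $s>t$, and put

$$(Kx)(t)=\int_0^t k(t,s)x(s)\,ds,\qquad (yK)(s)=\int_s^T y(t)k(t,s)\,dt .$$

The kernel of [7] equals $C$ for $0\le t-s\le1$ and $C+D$ for $t-s>1$. Let $a$ and $b$ be bounded measurable functions with values in $R^n$ and $R^m$.

**Primal Problem:** Maximize $\int_0^T ax\,dt$ over the set $X(b)$ of bounded measurable $x$ with

$$x\ge0,\qquad Bx\le b+Kx . \tag{2}$$

**Dual Problem:** Minimize $\int_0^T yb\,dt$ over the set $Y(a)$ of bounded measurable $y$ with

$$y\ge0,\qquad yB\ge a+yK . \tag{3}$$

The primal value is denoted by $V(a,b)$. It is $-\infty$ if $X(b)$ is empty.

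## NOTATION

Functions of time are represented by bounded Borel functions, and relations between them hold almost everywhere. We write $\langle a,x\rangle=\int_0^Tax\,dt$. The maximum norm of a vector is $|\cdot|$, the norm of $L^q$ is $\|\cdot\|_q$, and $\mathbf 1$ is a vector of ones. Sets of data carry the $L^\infty$ topology. The letter $M$ denotes constants which may change from line to line.

We call $r=b+Kx$ the *capacity* of $x$, and $c=a+yK$ the *multiplier* of $y$. A function $x$ is *strictly feasible* if $x\ge\delta\mathbf 1$ and $r-Bx\ge\delta\mathbf 1$ for some $\delta>0$.

## REFORMULATION OF THE PROBLEM

For vectors $r\in R^m$ and $c\in R^n$ define

$$P(r)=\{x\ge0:Bx\le r\},\qquad Q(c)=\{y\ge0:yB\ge c\},\qquad \Gamma=\{r:P(r)\ne\emptyset\}.$$

The cone $\Gamma$ is generated by the columns of $A=[B\ \ I]$. In particular, $r'\ge r\in\Gamma$ implies $r'\in\Gamma$. By (1), $|x|\le M|r|$ on $P(r)$, so for $r\in\Gamma$ we may put

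$$f(c,r)=\max_{x\in P(r)}cx=\min_{y\in Q(c)}yr .$$

This function is concave in $r$. Conditions (2) and (3) say that $x(t)\in P(r(t))$ and $y(t)\in Q(c(t))$. For arbitrary $x$ and $y$, Fubini's theorem gives

$$\langle y,b\rangle-\langle a,x\rangle=\int_0^T(yr-cx)\,dt . \tag{4}$$

For feasible $x,y$ the integrand is nonnegative. Their values therefore agree exactly when $cx=f(c,r)=yr$, and both are then optimal.

Gronwall's inequality gives $\|x\|_\infty\le M\|b\|_\infty$ on $X(b)$. Hence $X(b)$ is convex and weakly compact in $L^2$, and a feasible primal problem has a solution.

**Feedback Equations.** Call a Borel function $F(t,r)$ a *feedback* if $F(\cdot,0)$ is bounded and $F$ is Lipschitz in $r$, uniformly in $t$. By Picard iteration, the equation

$$x(t)=F\big(t,b(t)+(Kx)(t)\big)$$

has a unique bounded solution. Its restriction to $[0,t]$ depends only on the restrictions of $b$ and $F$. If $\tilde x$ satisfies the equation with an additive error $h$, Gronwall's inequality gives

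$$\|x-\tilde x\|_q\le M\|h\|_q\qquad(q=1,\infty), \tag{5}$$

where $M$ depends only on $k$, $T$ and the Lipschitz constant. Backward equations behave in the same way. We shall also use the bound $|(Kx)(t)|\le M\|x\|_1$, valid for every $t$.

**Bases and Chambers.** A *basis* $\beta$ is a set of indices of $m$ independent columns of $A$. Let $E_\beta r$ be the $x$-part of the solution of $Bx+u=r$ that vanishes off $\beta$, and put

$$\Gamma_\beta=\{r:A_\beta^{-1}r\ge0\}=\{r:E_\beta r\in P(r)\}.$$

The basic dual solution is $y=cE_\beta$. For it, $(yB-c,\,y)$ vanishes on $\beta$.

Call $\rho\in\Gamma$ *generic* if it is not in the span of $m-1$ columns of $A$. Its *chamber* $\sigma$ is the intersection of the cones $\Gamma_\beta$ that contain $\rho$, and these bases are said to *belong* to $\sigma$. There are finitely many chambers. They cover $\Gamma$, because they are closed and generic points are dense.

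For each chamber fix a generic point $\rho_\sigma$ that defines it. Let $G_\sigma$ be the set of rows of the matrices $A_\beta^{-1}$ with $\beta$ belonging to $\sigma$. Then

$$\sigma=\{r:gr\ge0\text{ for all }g\in G_\sigma\},\qquad g\rho_\sigma>0\quad(g\in G_\sigma).$$

Let $\xi(c,r)$ be the point of $P(r)$ that maximizes $(cx,x_1,\dots,x_n)$ lexicographically. The vertex $\xi(c,\rho_\sigma)$ is nondegenerate, so it has a unique basis $\beta(\sigma,c)$. Put $\pi_\sigma(c)=cE_{\beta(\sigma,c)}$.

**Lemma 1:**

(i) The map $\pi_\sigma$ is Lipschitz and $\pi_\sigma(c)\in Q(c)$. For $r\in\sigma$,
$$\xi(c,r)=E_{\beta(\sigma,c)}r,\qquad f(c,r)=\pi_\sigma(c)r .$$
The map $\xi(c,\cdot)$ is Lipschitz on $\Gamma$, uniformly in $c$.

(ii) For each basis $\beta$ there is a vector $c_\beta$ such that, for all $r\in\Gamma_\beta$, the only maximizer of $c_\beta x$ on $P(r)$ is $E_\beta r$.

(iii) A point $r\in\Gamma$ lies in $\sigma$ if and only if $f(c,r)=\pi_\sigma(c)r$ for all $c$.

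(iv) Let $Z\subset\Gamma$ be nonempty and convex, and let every $f(c,\cdot)$ be affine on $Z$. Then any chamber containing a relative interior point of $Z$ contains $Z$.

*Proof:* (i) For all small $\epsilon>0$, the basis $\beta=\beta(\sigma,c)$ is optimal at $\rho_\sigma$ for the objective $c+(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Being nondegenerate, it is dual feasible for these objectives, and hence for $c$. It therefore remains optimal for all of them at every $r\in\Gamma_\beta$. This gives both formulas.

By nondegeneracy, $\pi_\sigma(c)$ is the only dual optimum at $\rho_\sigma$. So $\pi_\sigma(c)=cE_\beta$ on each closed convex cone $\{c:cE_\beta\in Q(c)\}$ with $\beta$ belonging to $\sigma$, and these cones cover $R^n$. A map that is linear on each of finitely many closed convex sets covering a convex domain is Lipschitz. This applies to $\pi_\sigma$ and to $\xi(c,\cdot)$.

(ii) Let $(\chi',\chi'')\in R^n\times R^m$ be the indicator vector of the complement of $\beta$, and put $c_\beta=\chi''B-\chi'$. Whenever $Bx+u=r$,

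$$c_\beta x=\chi''r-\chi'x-\chi''u . \tag{6}$$

Thus $c_\beta E_\beta=\chi''$, and a point of $P(r)$ attains the upper bound $\chi''r$ only if it equals $E_\beta r$.

(iii) One direction is in (i). For the other, let $\beta$ belong to $\sigma$. Then $\pi_\sigma(c_\beta)=\chi''$, and by (6) the equality $f(c_\beta,r)=\chi''r$ forces $r\in\Gamma_\beta$.

(iv) The function $\pi_\sigma(c)r-f(c,r)$ is affine and nonnegative on $Z$, and vanishes at a relative interior point. It therefore vanishes on $Z$. Now apply (iii). ∎

Finally, let $\bar r$ be the Euclidean projection of $r$ on $\Gamma$, and let $\Pi(v,r)$ be the Euclidean projection of $v$ on $P(\bar r)$. By the Kuhn–Tucker conditions both maps are piecewise linear with finitely many polyhedral pieces. Hence they are Lipschitz.

## PRIMAL APPROACH

**Multiplier Functions.** A *rule* is a bounded Borel $n\times m$ matrix function $E(t,c)$ such that $\pi(t,c)=cE(t,c)$ lies in $Q(c)$ and is Lipschitz in $c$, uniformly in $t$. Given a rule, we first solve the backward equation

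$$c=a+yK,\qquad y(t)=\pi(t,c(t)), \tag{7}$$

and then the linear forward equation

$$x(t)=E(t,c(t))\,r(t),\qquad r=b+Kx . \tag{8}$$

**Theorem 1:** Equations (7) and (8) have unique bounded solutions. If $x\in X(b)$, then $x$ solves the primal problem and $y$ solves the dual problem.

*Proof:* Both are feedback equations. By construction $y\in Y(a)$ and $cx=cEr=yr$. Apply (4). ∎

The two constructions in Duality Theorems Ia and IIa of [7] are the rules $E=B^{-1}\Lambda$ for $B\ge0$, and $E=\Delta B^{-1}$ for $B^{-1}\ge0$. Here $\Lambda$ and $\Delta$ are the diagonal matrices that select the positive components of $cB^{-1}$ and of $c$. The corresponding prices $(cB^{-1})^+$ and $c^+B^{-1}$ are Lipschitz and lie in $Q(c)$. The multiplier of [7] is $a-c$. Theorem 1 thus contains those two theorems. It also yields a dual solution without the commutation hypothesis of their Theorems Ib and IIb.

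Rules exist for every $B$ satisfying (1). A *chamber function* $\sigma(\cdot)$ is a Borel map from $[0,T]$ to the set of chambers. By Lemma 1,

$$E(t,c)=E_{\beta(\sigma(t),c)}$$

is a rule, which we call a *chamber rule*.

Theorem 1 uses only weak duality. The real question is when its hypothesis holds. We say that a rule *solves* $b$ if the solution of (8) is feasible for every objective $a$.

**A Test for Feasibility.** Informally, a chamber rule is safe if no past decisions can drive the capacity through a face $gr=0$ of $\sigma(t)$. Finding the most dangerous past is itself a continuous linear program, so we apply the same rule to it.

Fix $\sigma(\cdot)$. For $t\in[0,T]$ and $g\in G_{\sigma(t)}$, let $(c^{t,g},\eta^{t,g})$ be the solution $(c,y)$ of (7) for the chamber rule and the objective $a(s)=-g\,k(t,s)$. These functions vanish for $s>t$ and are bounded uniformly in $t$ and $g$.

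**Definition:** The function $b$ *passes the test* for $\sigma(\cdot)$ if, for almost every $t$,

$$g\,b(t)\ \ge\ \int_0^t\eta^{t,g}(s)\,b(s)\,ds\qquad\text{for all }g\in G_{\sigma(t)} . \tag{9}$$

It is *admissible* if it passes the test for some chamber function.

**Duality Theorem I:** For any bounded measurable $b$, the following are equivalent.

(i) Some rule solves $b$.

(ii) Some chamber rule solves $b$.

(iii) $b$ is admissible.

More precisely, the rule of $\sigma(\cdot)$ solves $b$ if and only if $b$ passes the test for $\sigma(\cdot)$. In that case the capacity of every $x\in X(b)$ lies in $\sigma(t)$ for almost every $t$.

If $b$ is admissible and $x^0$ is strictly feasible with capacity $r^0$, then $b$ passes the test for every chamber function with $r^0(t)\in\sigma(t)$.

*Proof:* Apply (4) to the objective $-g\,k(t,\cdot)$. For any bounded $x$ with capacity $r$, this gives

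$$g\,r(t)=g\,b(t)-\int_0^t\eta^{t,g}b\,ds+\int_0^t\big(\eta^{t,g}r-c^{t,g}x\big)\,ds . \tag{10}$$

*Sufficiency.* Assume (9). If $x$ is feasible, the last integrand in (10) is nonnegative, so $r(t)\in\sigma(t)$.

Now let $x=E_{\beta(s)}r$ be the output of the chamber rule for some objective. The last integrand is then $h(s)r(s)$, where

$$h(s)=\eta^{t,g}(s)-c^{t,g}(s)E_{\beta(s)}$$

is uniformly bounded. For $r'\in\sigma(s)$ we have $E_{\beta(s)}r'\in P(r')$, so $h(s)r'\ge0$. With $\delta(s)=\operatorname{dist}(r(s),\sigma(s))$, relations (9) and (10) give

$$g\,r(t)\ge-M\int_0^t\delta(s)\,ds .$$

By Hoffman's inequality [18], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\delta(t)\le M\int_0^t\delta\,ds$, and so $\delta=0$. Thus $r(t)\in\Gamma_{\beta(t)}$ and $x$ is feasible.

*Necessity.* Suppose that a rule $E$ solves $b$. Every bounded function $c(\cdot)$ solves (7) for some objective, namely $a=c-\pi(\cdot,c)K$. The corresponding solution $x_c$ of (8) is therefore feasible, and its capacity $r_c$ satisfies

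$$c\,x_c=f(c,r_c)=\pi(t,c)\,r_c . \tag{11}$$

Fix $c(\cdot)$, a vector $c'$ and an interval $J$ of length $|J|$. Let $\tilde c$ equal $c'$ on $J$ and $c$ elsewhere. By (5), $\|x_{\tilde c}-x_c\|_1\le M|J|$, so $|r_{\tilde c}-r_c|\le M|J|$. Applying (11) to $\tilde c$, we obtain

$$|f(c',r_c(t))-\pi(t,c')r_c(t)|\le M|J|\quad\text{a.e. on }J .$$

Use finer and finer partitions of $[0,T]$, and a countable dense set of vectors $c'$. It follows that $r_c(t)$ lies almost everywhere in

$$Z(t)=\{r\in\Gamma:\ f(c',r)=\pi(t,c')r\text{ for all }c'\}.$$

This set is convex, since $\pi(t,c')r-f(c',r)$ is convex and nonnegative in $r$. By Lemma 1(iv), $Z(t)$ lies in a chamber.

Choose a countable $L^1$-dense subfamily of the functions $x_c$. For almost every $t$ their capacities lie in a common chamber. Let $\sigma(t)$ be the first such chamber in a fixed ordering, which defines a chamber function. Convergence of $x$ in $L^1$ implies uniform convergence of its capacity. Hence, for $t$ outside a single null set,

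$$r_c(t)\in\sigma(t)\quad\text{for every }c(\cdot). \tag{12}$$

We claim that any chamber function satisfying (12) satisfies (9). Fix $t$ outside the null set and $g\in G_{\sigma(t)}$. Put

$$\beta(s)=\beta(\sigma(s),c^{t,g}(s)),\qquad c(s)=c_{\beta(s)}.$$

By (11), (12) and Lemma 1(ii), $x_c=E_{\beta(s)}r_c$. For this function the last integrand in (10) vanishes. Since $g\,r_c(t)\ge0$, inequality (9) follows. This completes the proof that (i), (ii) and (iii) are equivalent.

If $E$ is the rule of a chamber function $\sigma(\cdot)$, then $Z(t)=\sigma(t)$ by Lemma 1(iii). So (12), and hence (9), holds for that same function.

Finally, let $b$ be admissible, let $x^0$ be strictly feasible, and let $r^0(t)\in\sigma(t)$. The segment from $x_c$ to $x^0$ can be prolonged beyond $x^0$ within $X(b)$. For almost every $t$, the capacities along it lie in one chamber, so every $f(c',\cdot)$ is affine on them. Lemma 1(iv) gives $r_c(t)\in\sigma(t)$. By the density argument above, (12) holds. ∎

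**Remarks:** When a strictly feasible function is known, only one chamber function has to be tested. If $b\ge\epsilon\mathbf 1$ with $\epsilon>0$, any sufficiently small positive constant vector is strictly feasible.

For a constant chamber $\sigma$ and $b(t)=e^{\gamma t}\rho_\sigma$, the left side of (9) exceeds the right side by at least $e^{\gamma t}(g\rho_\sigma-M/\gamma)$. This is positive for large $\gamma$. So, whatever the signs of $B$ and $k$, each chamber solves a convex cone of right-hand sides with nonempty interior.

If moreover $k(t,s)=\kappa(t-s)$, then $\eta^{t,g}(s)=\eta_g(t-s)$, where

$$\eta_g(\tau)=\pi_\sigma\Big(-g\,\kappa(\tau)+\int_0^\tau\eta_g(s)\,\kappa(\tau-s)\,ds\Big). \tag{13}$$

The test then consists of finitely many convolution inequalities.

**Solutions That Need No Forecast.** For a fixed rule, (8) uses only past and present values of $b$. We now show that, on open sets of right-hand sides, no other method with this property has a wider range.

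**Definition:** A set $\Omega$ of right-hand sides is *forecast-free* if for every $a$ one can choose optimal solutions $x_b$, $b\in\Omega$, such that, for every $t$,

$$b=b'\text{ on }[0,t]\quad\Longrightarrow\quad x_b=x_{b'}\text{ on }[0,t].$$

No linearity, continuity or measurability in $b$ is required.

**Duality Theorem II:** Let $\Omega\subset L^\infty$ be open and connected, with $X(b)\neq\emptyset$ for all $b\in\Omega$. Then $\Omega$ is forecast-free if and only if every $b\in\Omega$ is admissible.

In that case, for each $a$, the successful chamber rules produce the same multiplier $c$ for all $b\in\Omega$. The single feedback $x(t)=\xi(c(t),\bar r(t))$ is optimal throughout $\Omega$.

*Proof:* Suppose that $\Omega$ is forecast-free. Fix $b\in\Omega$ and $\epsilon>0$ such that the closed ball of radius $2\epsilon$ about $b$ lies in $\Omega$. Let $U$ be the closed ball of radius $\epsilon$.

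*Step 1: continuation values.* Let $b',b''\in\Omega$ agree on $[0,t]$. Let $a$ vanish on $[0,t]$, and let $h$ vanish on $(t,T]$. The function $\theta\mapsto V(a+\theta h,b')$ is finite and convex. Where it is differentiable, its derivative is $\langle h,x\rangle$ for any optimal $x$. The same holds for $b''$, and by hypothesis the two derivatives agree almost everywhere. Hence $V(a+h,b')-V(a+h,b'')$ does not depend on $h$.

For $x\in L^2[0,t]$ put

$$\phi_{b'}(x)=\sup\{\langle a,x'\rangle:\ x'\in X(b'),\ x'=x\text{ on }[0,t]\},$$

with the value $-\infty$ if there is no such $x'$. This function is concave, and it is upper semicontinuous by weak compactness. The Fenchel–Moreau theorem gives

$$\phi_{b'}(x)=\inf_h\,[V(a+h,b')-\langle h,x\rangle].$$

Bounded $h$ suffice, since the bracket is continuous in $L^2$. Consequently

$$\phi_{b'}=\phi_{b''}+\text{constant}. \tag{14}$$

In particular, $X(b')$ and $X(b'')$ have the same restrictions to $[0,t]$.

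*Step 2: a uniform margin.* Let $b'\in U$, and let $x\in X(b')$ have capacity $r$. Form $b''$ by subtracting $\epsilon\mathbf 1$ from $b'$ after time $t$. By Step 1, some $x''\in X(b'')$ agrees with $x$ on $[0,t]$. For $\tau>t$, its capacity lies in $\Gamma$ and is at most $r(\tau)-\epsilon\mathbf 1+M(\tau-t)\mathbf 1$. Since $t$ is arbitrary and $M$ does not depend on it,

$$r-\tfrac{\epsilon}{2}\mathbf 1\in\Gamma\quad\text{a.e.} \tag{15}$$

Thus $\Gamma$ contains the ball of radius $\epsilon/2$ about $r(\tau)$.

*Step 3: every projected feedback is feasible.* Let $b'\in U$ and let $F$ be a feedback. We claim that the solution of $x=\Pi(F(t,r),r)$, $r=b'+Kx$, lies in $X(b')$.

Choose $x^0\in X(b')$, and let $x_\theta$ be the solution obtained with $(1-\theta)x^0(t)+\theta F(t,r)$ in place of $F$. Then $x_0=x^0$. By (5), the capacity $r_\theta$ is continuous in $\theta\in[0,1]$ in the uniform norm. Also, $x_\theta$ is feasible exactly when $r_\theta\in\Gamma$ almost everywhere. The set of such $\theta$ is closed and contains $0$, and by (15) it is open. Hence it contains $1$.

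*Step 4: all capacities share a chamber.* Fix vectors $c$ and $d$ with $|d|\le\epsilon/2$, and an interval $J=(t,t+\delta]$. Let $a$ equal $c$ on $J$ and zero elsewhere. Form $b^d$ by adding $d$ to $b$ after time $t$. For $x\in X(b)$ with capacity $r$, we claim that

$$\phi_{b^d}(x)=\int_Jf(c,r(\tau)+d)\,d\tau+O(\delta^2). \tag{16}$$

Indeed, every continuation of $x$ in $X(b^d)$ has capacity within $M\delta$ of $r+d$ on $J$. This gives the upper bound. For the lower bound, apply Step 3 with $F(\tau,r')=x(\tau)$ up to time $t$ and $F(\tau,r')=\xi(c,\bar r')$ afterward.

Let $\tilde r$ be the capacity of another element of $X(b)$. By (14) and (16), the integral over every such $J$ of

$$f(c,r+d)-f(c,r)-f(c,\tilde r+d)+f(c,\tilde r)$$

is $O(\delta^2)$. This expression therefore vanishes almost everywhere.

Put $R(t)=\{b(t)+(Kx)(t):x\in X(b)\}$, a convex set. Use countable dense sets of vectors $c,d$ and a countable $L^1$-dense subset of $X(b)$. Outside a single null set of times, and for all $c$ and $|d|\le\epsilon/2$, the difference $f(c,r+d)-f(c,r)$ is then independent of $r\in R(t)$.

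Given $r,\tilde r\in R(t)$, take $d=(\tilde r-r)/N$ with $N$ large. The numbers $f(c,r+jd)$, $0\le j\le N$, form an arithmetic progression. So every $f(c,\cdot)$ is affine on $R(t)$. By Lemma 1(iv), $R(t)$ lies in a chamber $\sigma(t)$, which can be chosen measurably as before.

Now take any objective, solve (7) with the rule of $\sigma(\cdot)$, and apply Step 3 to $F(t,r)=E(t,c(t))r$. The resulting $x$ is feasible, so its capacity lies in $\sigma(t)$. There $F(t,r)\in P(r)$, and the projection has no effect. Hence $x$ solves (8). By Duality Theorem I, $b$ is admissible.

*The converse.* Suppose that each $b\in\Omega$ passes the test for some $\sigma_b(\cdot)$, chosen in any way. Fix a bounded function $c(\cdot)$ and put $p_b(t)=\pi_{\sigma_b(t)}(c(t))$. We shall prove that

$$p_bK\ \text{ does not depend on } b\in\Omega . \tag{17}$$

The functional $\Psi(b,x)=\int_0^Tf(c,b+Kx)\,dt$ is concave on the convex set of pairs with $x\in X(b)$. For $b\in\Omega$, Duality Theorem I and Lemma 1(i) give

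$$\Psi(b,x)=\langle p_b,b\rangle+\langle p_bK,x\rangle .$$

Fix $b\in\Omega$. A strictly feasible $x^0$ exists: add a small positive constant vector to an element of $X(b-\epsilon\mathbf 1)$. For all sufficiently small functions $d$ and $h$, the function

$$\Psi(b+\mu d,\ x^0+\nu h)=\alpha(\mu)+\nu\,\zeta(\mu),\qquad \zeta(\mu)=\langle p_{b+\mu d}K,h\rangle,$$

is defined and concave for $|\mu|,|\nu|\le1$. Comparing the points $(\mu+s,\pm1)$ and $(\mu-s,\mp1)$ with their midpoint gives

$$|\zeta(\mu+s)-\zeta(\mu-s)|\le2\alpha(\mu)-\alpha(\mu+s)-\alpha(\mu-s)\le s\,[\alpha'_+(\mu-s)-\alpha'_+(\mu+s)],$$

where $\alpha'_+$ is the right derivative. Sum over a partition of $[0,\frac12]$ into intervals of length $2s$, and let $s\to0$. The right sides telescope, so $\zeta(\frac12)=\zeta(0)$. Thus $p_bK$ is locally constant in $b$, and (17) follows by connectedness.

By (17), a solution $c$ of (7) for one $\sigma_b$ is a solution for all of them. By Lemma 1(i), the corresponding optimal solutions all satisfy the feedback equation $x=\xi(c(t),\bar r)$. Their restrictions to $[0,t]$ therefore depend only on the restriction of $b$. ∎

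## DUAL APPROACH

We now turn to the prices. Call a pair $(a,b)$ *regular* if some optimal solution has a capacity with $r-\epsilon\mathbf 1\in\Gamma$ for some $\epsilon>0$. This means that the implicit state constraint $r\in\Gamma$ is uniformly inactive. The next lemma is a multiplier rule of a familiar kind.

**Lemma 2:** If $(a,b)$ is regular, there is $y\in Y(a)$ with $\langle y,b\rangle=V(a,b)$.

*Proof:* Let $x$ be the optimal solution in the definition, and solve $x'=\Pi(x(t),\,b+d+Kx')$. By (5), $\|x'-x\|_q\le M\|d\|_q$ for $q=1,\infty$. So for small $\|d\|_\infty$ we have $x'\in X(b+d)$ and

$$V(a,b+d)\ge V(a,b)-M\|d\|_1 .$$

The concave function $V(a,\cdot)$ is thus bounded below near $b$, and has a supergradient $\ell\in(L^\infty)^*$ there. The last inequality implies $|\ell(d)|\le M\|d\|_1$. Hence $\ell=\langle y,\cdot\rangle$ with $y$ bounded.

By positive homogeneity, $\langle y,b\rangle=V(a,b)$ and $V(a,\cdot)\le\langle y,\cdot\rangle$. For any bounded $x',u\ge0$ we have $x'\in X(Bx'-Kx'+u)$. Therefore

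$$\langle a,x'\rangle\le\langle yB-yK,x'\rangle+\langle y,u\rangle ,$$

which gives (3). ∎

**Linear Optimal Values.** The following theorem is a converse, for the present class of problems, to results of the type proved in [8–12].

**Duality Theorem III:** Let $\Omega$ be as in Duality Theorem II. The function $V(a,\cdot)$ agrees on $\Omega$ with a linear functional for every $a$ if and only if all $b\in\Omega$ pass the test for one and the same chamber function.

*Proof:* If one chamber function serves, then $V(a,b)=\langle y,b\rangle$, and the solution $y$ of (7) does not involve $b$.

Conversely, assume linearity. Fix $b\in\Omega$ and a closed ball $U\subset\Omega$ of radius $\epsilon$ about $b$. For $b',b''\in U$ and $0\le\theta\le1$,

$$X(\theta b'+(1-\theta)b'')=\theta X(b')+(1-\theta)X(b''),$$

because both sides are weakly compact convex sets with the same support function.

Fix $a$ and a sequence $a_1,a_2,\dots$ dense in $L^2$. Maximizing successively against $a,a_1,a_2,\dots$ selects one optimal point $x(b')$ of $X(b')$. This selection commutes with convex combinations of sets. So $x(b+d)=x+Ld$, where $x=x(b)$, the map $L$ is linear, and $\|Ld\|_\infty\le M$ for $\|d\|_\infty\le\epsilon$. Let $r$ be the capacity of $x$.

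Let $d$ be a constant vector with $|d|\le\epsilon$. Divide $[0,T]$ into $N$ equal intervals $J_j$, and let $d_j$ equal $d$ on $J_j$ and zero elsewhere. Since $\|\sum_j\pm Ld_j\|_\infty\le M$ for all choices of signs, we have $\sum_j\|Ld_j\|_1\le M$. Let $r^N$ equal, on each $J_j$, the capacity $r+d+KLd_j$ of $x(b+d_j)$. Then

$$\|r^N-(r+d)\|_1\le M/N . \tag{18}$$

As $r^N\in\Gamma$, it follows that $r+d\in\Gamma$. Taking $d=-\epsilon\mathbf 1$ shows that $(a,b)$ is regular.

Let $y$ be given by Lemma 2, with multiplier $c$. The affine function $\langle y,\cdot\rangle-V(a,\cdot)$ is nonnegative on $U$ and vanishes at the center, so it vanishes on $U$. By (4), $f(c,r^N)=yr^N$. By (18) and continuity in $d$, for almost every $t$,

$$f(c(t),r(t)+d)=y(t)\,(r(t)+d)\qquad\text{for all }|d|\le\epsilon . \tag{19}$$

Given $r'\in R^m$, let $d$ be $r'-r(t)$ with its components truncated to $[-\epsilon,\epsilon]$, and let $\theta=|d|/\epsilon$. Define

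$$F(t,r')=(1-\theta)\,x(t)+\xi\big(c(t),\ \theta r(t)+d\big).$$

This is a feedback with $F(t,r(t))=x(t)$, and its Lipschitz constant is bounded independently of $a$. When no truncation occurs, $F(t,r')\in P(r')$, and (19) with homogeneity gives $cF=yr'$.

By (5), no truncation occurs for right-hand sides in a ball about $b$ whose radius does not depend on $a$. On that ball the feedback is optimal, by (4). The ball is thus forecast-free, and Duality Theorem II shows that $b$ passes the test for some $\sigma_b(\cdot)$.

The price obtained from (7) with $\sigma_b$ is a supergradient of $V(a,\cdot)$ at $b$. By linearity it is the same for all $b\in\Omega$, and so is its multiplier. Any constant vector $c$ occurs as this multiplier for a suitable $a$. Hence $\pi_{\sigma_b(t)}(c)=\pi_{\sigma_{b'}(t)}(c)$ almost everywhere, for all $c$ and all $b,b'\in\Omega$. Lemma 1(iii) gives $\sigma_b=\sigma_{b'}$ almost everywhere. ∎

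**A Single Objective.** So far the construction has been required to succeed for all objectives. For a single objective it succeeds much more often.

Call $(a,b)$ *nondegenerate* if the output of some chamber rule satisfies, for some $\delta>0$,

$$x+v\ge\delta\mathbf 1,\qquad u+y\ge\delta\mathbf 1,\qquad\text{where } u=r-Bx,\quad v=yB-c . \tag{20}$$

The vector $(x,u)$ vanishes off the basis in use, and $(v,y)$ vanishes on it. So (20) says that all their remaining components are at least $\delta$. In particular $x$ is feasible, Theorem 1 applies, and $(a,b)$ is regular.

**Duality Theorem IV:** Let $k(t,s)=\kappa(t-s)$. The nondegenerate pairs form an open set, which is dense in the set of regular pairs. At each nondegenerate pair, both problems have unique solutions.

If all columns of $\kappa$ take values in $\Gamma$, then every pair $(a,b)$ with $b(t)\in\Gamma$ is a limit of nondegenerate pairs.

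*Proof:* Let $\beta(t)$ be the basis used at a nondegenerate pair. For nearby $(a',b')$, solve the linear equations

$$y'=(a'+y'K)E_{\beta(t)},\qquad x'=E_{\beta(t)}(b'+Kx'). \tag{21}$$

By (5), condition (20) persists with $\delta/2$. The nonbasic components of $(v',y')$ are positive, so the chamber rule again selects $\beta(t)$. This proves openness. By (4) and (20), any optimal primal or dual solution vanishes in the same components as $(x,u)$ or $(v,y)$. It therefore solves (21) with the original data, which proves uniqueness.

For density we use Lyapunov's convexity theorem in the following form [19]. If a measurable function takes values in the convex hull of a bounded, measurable, finite-valued correspondence, then on any interval some measurable selection of the correspondence has the same integral. Applying this on finer and finer partitions gives selections converging weak* to the function. Translation of $\kappa$ is continuous in $L^1$, so the maps $x\mapsto Kx$ and $y\mapsto yK$ send bounded sets to equicontinuous sets. They therefore turn this convergence into uniform convergence.

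Let $(a,b)$ be regular. Take $x$ as in the definition and $y$ from Lemma 2, with capacity $r$ and multiplier $c$. Near the interior point $r(t)$ of $\Gamma$, the function $f(c(t),\cdot)$ is the minimum of the linear forms $\pi_\sigma(c(t))$ with $r(t)\in\sigma$. Its supergradient $y(t)$ lies in their convex hull. Given $\epsilon>0$, we can thus choose a chamber function with

$$r(t)\in\sigma(t),\qquad\|(\pi_\sigma(c)-y)K\|_\infty<\epsilon .$$

Each vertex of the optimal face of $P(r(t))$ is the only maximizer of $c(t)+\theta\hat c$, for a suitable $\hat c$ and all small $\theta>0$. By Lemma 1(i) and a passage to the limit, the vertex equals $E_\beta r(t)$ for a basis $\beta$ that belongs to $\sigma(t)$ and satisfies $c(t)E_\beta=\pi_{\sigma(t)}(c(t))$. Since $x(t)$ lies in that face, we can choose such bases $\beta(t)$ measurably with $\|K(E_\beta r-x)\|_\infty<\epsilon$. Put

$$r'=r+\epsilon\rho_{\sigma(t)},\qquad c'=c+\epsilon c_{\beta(t)},\qquad x'=E_\beta r',\qquad y'=c'E_\beta ,$$

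$$a'=c'-y'K,\qquad b'=r'-Kx' .$$

Then $(a',b')$ is within $M\epsilon$ of $(a,b)$. The basic variables $A_\beta^{-1}r'$ are at least $\epsilon A_\beta^{-1}\rho_\sigma>0$. By the definition of $c_\beta$, the nonbasic components of $(v',y')$ are at least $\epsilon$. Hence $(x',y')$ is the output of the rule of $\sigma(\cdot)$ for $(a',b')$, and (20) holds.

For the last assertion, note that $x\ge0$ now implies $Kx\in\Gamma$. For the right-hand side $b+\epsilon\mathbf 1$, the feedback $\Pi(0,r)$ is therefore feasible, and every feasible capacity satisfies $r-\epsilon\mathbf 1\in\Gamma$. So $(a,b+\epsilon\mathbf 1)$ is regular. ∎

**Remark:** The rules of [7] do not have this density property. Take $k=0$ and a nonsingular $2\times2$ matrix $B$ with positive entries, so that only the rule $B^{-1}\Lambda$ is available. For $aB^{-1}=(1,-1)$ and $b=\mathbf 1$, its output has a negative component. The same is true for all nearby data.

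## A SPECIAL CASE

Tyndall's problems have $B\ge0$, $k\ge0$ and $b\ge0$, so that $\Gamma=R^m_+$. Within this class, [7] guarantees success for $B=I$ without delay. We now find the exact range. Let $S_j=\{i:B_{ij}>0\}$.

**Theorem 2:** Suppose that all columns of $k$ take values in $\Gamma$. Then every $\Gamma$-valued $b$ is admissible if and only if, for almost all $(t,s)$, each column of $k(t,s)$ lies in every chamber.

If $B\ge0$, a vector $w\ge0$ lies in every chamber if and only if both of the following hold.

(i) For each $j$, the ratio $w_i/B_{ij}$ has the same value $\omega_j$ for all $i\in S_j$.

(ii) Any two sets $S_j$, $S_l$ with $\omega_j,\omega_l>0$ are nested or disjoint.

*Proof:* Suppose that the columns lie in every chamber, and choose a chamber function with $b(t)\in\sigma(t)$. Solve (8) with $r$ replaced, in the formula for $x$, by its projection on $\sigma(t)$. Then $x\ge0$, so $b+Kx\in\sigma(t)$ and the projection has no effect. Hence the rule solves $b$.

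Conversely, let $\Omega$ be the interior of the set of $\Gamma$-valued functions. It is convex. For each chamber $\sigma$ and large $\gamma$, it contains $e^{\gamma t}\rho_\sigma$, which passes the test for the constant chamber $\sigma$. Apply (17) to functions equal to a vector $c$ on an interval and zero elsewhere. Using rational vectors and intervals, we find that for almost all $(t,s)$,

$$\pi_\sigma(c)\,k(t,s)=\pi_{\sigma'}(c)\,k(t,s)\qquad\text{for all }c,\sigma,\sigma' .$$

A column $w$ lies in some chamber $\sigma'$, so $\pi_\sigma(c)w=f(c,w)$ for all $c$ and $\sigma$. By Lemma 1(iii), $w$ lies in every chamber.

Now let $B\ge0$. By (1), no $S_j$ is empty. If $w$ lies in every chamber, then

$$f(c,r+w)=f(c,r)+f(c,w)\qquad(r\ge0). \tag{22}$$

For the $j$th unit vector $c$ we have $f(c,r)=\min_{i\in S_j}r_i/B_{ij}$. Take $r_i=0$ for one $i\in S_j$ and the other components large. Then (22) says that $w_i/B_{ij}=f(c,w)$, which is (i).

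Suppose that $S_j$ and $S_l$ violate (ii). Let $cx=x_j/\omega_j+x_l/\omega_l$, and let $r$ equal $w$ on $S_j\cap S_l$ and zero elsewhere. Then $f(c,r)=0$, $f(c,w)=1$ and $f(c,r+w)=2$. This contradicts (22).

Finally, assume (i) and (ii), and let $y=\pi_\sigma(c)$. This vector minimizes $y\rho_\sigma$ on $Q(c)$, and all components of $\rho_\sigma$ are positive. So each $i$ with $y_iw_i>0$ lies in some $S_j$ with $(yB)_j=c_j$, since otherwise $y_i$ could be decreased. For that $j$ we have $\omega_j>0$.

Choose one index $j$ for each maximal set among these $S_j$. By (ii) the chosen sets are disjoint. Put $x_j=\omega_j$ for the chosen indices, and $x_j=0$ otherwise. Then $x\in P(w)$ and

$$yw=\sum_jx_j\,(yB)_j=cx .$$

Thus $\pi_\sigma(c)w=f(c,w)$ for all $c$ and $\sigma$, and Lemma 1(iii) applies. ∎

For the kernel of [7], with $T>1$ and $B,C,D\ge0$, one need only check (i) and (ii) for the columns of $C$ and $C+D$.

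## CONCLUDING REMARKS

**Computational Aspects.** To evaluate a chamber rule one solves a finite lexicographic linear program with the fixed right-hand side $\rho_\sigma$. The chambers need not be enumerated. The set $G_\sigma$ used in (9) may, however, be large. The criterion of Theorem 2 for $B\ge0$ takes polynomially many arithmetic operations for each column $w$.

**Linear Control Systems.** Consider the system $\dot z=A_0z+A_1x$, $z(0)=z_0$, with constraints $x\ge0$ and $Bx\le Hz$, where $B$ satisfies (1). It is the case $b(t)=He^{A_0t}z_0$, $\kappa(\tau)=He^{A_0\tau}A_1$. Duality Theorem I therefore describes exactly the initial states from which the construction succeeds for all time-dependent linear objectives. The system need not be positive.

**Limits of the Results.** Duality Theorems I–III concern all objectives at once. A right-hand side that fails the test may still be solved by a rule for a particular objective. Duality Theorem IV shows that this is typical among regular problems with convolution kernels. Its proof, however, obtains the chamber function from an optimal solution, and its perturbations are generally discontinuous. It is an existence statement and does not give an algorithm for finding that chamber function.

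## APPENDIX: TWO EXAMPLES

**A Delayed Loss of Capacity.** Let $m=n=1$, $B=1$, $C=0$ and $D=-1$, with $x$ and $b$ extended by zero to negative times. The constraint is

$$0\le x(t)\le b(t)-\int_0^t x(s-1)\,ds .$$

There is one chamber, $[0,\infty)$, and $\pi(c)=c^+$. Equation (13) gives $\eta=0$ on $[0,1]$ and $\eta(\tau)=\big(1-\int_0^{\tau-1}\eta\big)^+$ for $\tau>1$. Thus $\eta=1$ on $(1,2]$, $\eta=3-\tau$ on $(2,3]$, and $\eta=0$ afterward.

So $b$ is admissible exactly when

$$b(t)\ge\int_1^2b(t-\tau)\,d\tau+\int_2^3(3-\tau)\,b(t-\tau)\,d\tau\quad\text{a.e.}$$

The function $b=1$ is admissible if and only if $T\le2$. The function $b=e^{t/2}$ is admissible for every $T$, since $\frac32e^{-1/2}<1$.

**Three Activities on Two Machines.** Let

$$B=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix},$$

so that the third activity occupies both machines. Suppose that past activity enlarges both machines equally, so that both rows of $k$ equal a row $q(t,s)\ge0$. The sets $S_j$ are $\{1\}$, $\{2\}$ and $\{1,2\}$. By Theorem 2, every $b\ge0$ is admissible.

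The chambers are $r_1\ge r_2\ge0$ and $r_2\ge r_1\ge0$. On the first,

$$\pi_\sigma(c)=\big(c_1^+,\ \max(c_2^+,\,c_3-c_1^+)\big),$$

and the second is symmetric. In both cases (7) becomes

$$c(s)=a(s)+\int_s^T\max\big(c_1^+(t)+c_2^+(t),\ c_3(t)\big)\,q(t,s)\,dt .$$

When $c_3>c_1^++c_2^+$, it is optimal to take $x_3=\min(r_1,r_2)$, and otherwise to take $x_3=0$. The remaining capacity of machine $i$ goes to activity $i$ if $c_i>0$, and is left idle otherwise.

This policy needs no forecast of $b$. On the other hand, $x=0$ is feasible, so a successful chamber function must satisfy $b(t)\in\sigma(t)$. No single chamber function therefore serves all positive $b$. By Duality Theorem III, the optimal value is nonlinear in $b$ for some objective. The class described by Duality Theorem II is thus strictly larger than the class with linear optimal values.
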